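# First-Order Remainders of Convex Functions: Primal-Dual Relations in Almost Every Direction

Claude

*Autonomous unpublished manuscript*

Lemaréchal and Sagastizábal proved that a finite-valued convex function on $\mathbb R^N$ has a quadratically bounded first-order remainder around a point exactly when its subdifferential grows at most linearly there. We prove that this equivalence holds separately along almost every ray from the point, with no assumption on the other rays. For almost every direction, the bound along the ray is also equivalent to quadratic growth of the conjugate near the subdifferential, in an associated half-space. When $N\ge2$, the exceptional directions can have Hausdorff dimension $N-1$. The proof rests on a measure estimate for the directions where the dual bound fails, which contains the original equivalence. We also give two volume estimates on bounded open sets, with optimal constants $e$ and $1$.

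*Keywords:* Convex conjugation, quadratic growth, calmness, exceptional directions, covering inequalities.

*2020 Mathematics Subject Classification:* 26B25, 49J53, 52A41.

## 1. Introduction

This paper starts from a theorem of Lemaréchal and Sagastizábal [11, Corollary 3.5]. For a finite-valued convex function $\varphi$ on $\mathbb R^N$ and a point $z_0$, consider the properties
$$\varphi(z_0+h)\le\varphi(z_0)+\varphi'(z_0;h)+\tfrac C2\|h\|^2,\tag{1}$$
$$\partial\varphi(z_0+h)\subset\partial\varphi(z_0)+B(0,D\|h\|).\tag{2}$$
Their theorem says that (1) holds with some $C$ for all small $h$ if and only if (2) does with some $D$. The proof passes through the dual space: by Theorem 3.2 and Corollary 3.3 of [11], (1) forces the remainder of $\varphi^*$ to grow at least like the squared distance to $\partial\varphi(z_0)$. Second-order directional derivatives, however, are computed on one ray at a time, and may be finite on some rays and infinite on others. What remains of the theorem when (1) is known only along a ray?

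On a particular ray it can fail. The function
$$\varphi(x_1,x_2)=\max_{0\le s\le1}\{sx_1+2s^2x_2-s^4\}$$
has $\partial\varphi(0)=\{0\}$ and $\varphi(0,t)=t^2$ for $0<t<1$, but $\nabla\varphi(0,t)=(\sqrt t,2t)$. Our main result, Theorem 3.4, shows that such rays are negligible. *For every finite-valued convex $\varphi$, every $z_0$ and almost every unit vector $u$, (1) holds for $h=tu$ and small $t>0$ if and only if (2) does.* The constants may depend on $u$. There is a third, dual, equivalent condition, and $t^2$ can be replaced by other prescribed rates or by $o(t^2)$.

The relation between growth of a function and growth of its subdifferential has been much studied, mostly from the side of $\varphi^*$. See [17] for quadratic growth and [4] for general rates. Aragón Artacho and Geoffroy [1, 2] localized it at one subgradient, in Hilbert and Banach spaces. Sharper constants and nonconvex versions are in [8, 9]. These results assume growth on a neighbourhood, and directional subregularity in the sense of [10] involves a conic neighbourhood of the direction. But the set of rays on which (1) holds can be nowhere dense and still have positive measure (§3.4). We know of no earlier result covering that situation.

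Section 2 proves a covering inequality for the caps associated with a compact convex set. Section 3 uses it to bound the measure of the directions where the conclusions of [11] fail by the measure of those where the hypothesis fails. This yields both the equivalence of (1) and (2) and our main result. Section 4 counts points instead of rays, and obtains optimal constants that do not depend on the dimension.

The norm is Euclidean, $S$ is the unit sphere, $\mu$ is its normalized surface measure, and $|\cdot|$ is Lebesgue measure. Throughout, $\varphi:\mathbb R^N\to\mathbb R$ is convex. After a translation and the addition of a constant, we assume $z_0=0$ and $\varphi(0)=0$. We put $K=\partial\varphi(0)$, so that $\varphi'(0;\cdot)$ is the support function $\sigma$ of $K$, and
$$R(h)=\varphi(h)-\sigma(h),\qquad d(g)=\operatorname{dist}(g,K),\qquad E(h)=\max_{g\in\partial\varphi(h)}d(g).$$
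Thus (1) reads $R(h)\le\frac C2\|h\|^2$ and (2) reads $E(h)\le D\|h\|$. We have $0\le R(h)=o(\|h\|)$, while $\varphi^*$ is nonnegative and vanishes exactly on $K$. For standard convex analysis we refer to [16].

## 2. On the geometry of caps

This section uses only that $K$ is nonempty, compact and convex. For $g\in\mathbb R^N$, the function
$$m_g(x)=\langle g,x\rangle-\sigma(x)$$
is concave and positively homogeneous. Let $Pg$ be the projection of $g$ onto $K$, and put $\nu_g=(g-Pg)/d(g)$ when $g\notin K$. Since $\sigma(x)\ge\langle Pg,x\rangle$, with equality at $x=\nu_g$,
$$m_g(x)\le d(g)\|x\|\quad\text{for all }x,\qquad m_g(\nu_g)=d(g).\tag{3}$$

For $g\notin K$, $G\subset\mathbb R^N\setminus K$ and $0\le\theta<1$, define the open subsets of $S$
$$V_\theta(g)=\{u\in S:m_g(u)>\theta d(g)\},\qquad V_\theta(G)=\bigcup_{g\in G}V_\theta(g).$$
The *cap* $V_0(g)$ consists of the directions that strictly separate $g$ from $K$. Caps can be very elongated, and their orientations vary with $g$. The following estimate is nevertheless independent of $K$ and $G$.

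**Proposition 2.1.** *For $G\subset\mathbb R^N\setminus K$ and $0<\theta<1$,*
$$\mu(V_0(G))\le c_N(\theta)\,\mu(V_\theta(G)),\qquad\text{where}\quad c_N(\theta)=\frac{1-\theta^N}{(1-\theta)^N}.$$

*Proof.* Every compact subset of $V_0(G)$ is covered by finitely many caps. We may therefore assume that $G$ consists of distinct points $g_1,\dots,g_k$. Write $m_i,d_i,\nu_i$ for the associated objects, and set
$$A_i=\{x\in B(0,1):m_i(x)>0,\ \langle g_i-g_j,x\rangle>0\text{ for all }j\ne i\}.$$
These sets are disjoint. Up to finitely many hyperplanes, their union is $\{tu:0<t\le1,\ u\in V_0(G)\}$. Hence $\sum_i|A_i|=\mu(V_0(G))\,|B(0,1)|$.

Contract each of them towards its own point $\nu_i$:
$$A_i'=(1-\theta)A_i+\theta\nu_i\subset B(0,1).$$
By (3), $\langle g_i-g_j,\nu_i\rangle=m_i(\nu_i)-m_j(\nu_i)\ge d_i-d_j$. Therefore
$$\langle g_i-g_j,y\rangle>\theta(d_i-d_j)\qquad\text{for }y\in A_i',\ j\ne i.$$
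Exchanging $i$ and $j$ gives the opposite strict inequality on $A_j'$. Thus the sets $A_i'$ are disjoint as well.

For $y\in A_i'$, concavity gives $m_i(y)>\theta d_i$. It follows from (3) that $\|y\|>\theta$, and from $\|y\|\le1$ that $y/\|y\|\in V_\theta(g_i)$. All the $A_i'$ therefore lie in $\{tu:\theta<t\le1,\ u\in V_\theta(G)\}$. Comparing volumes, we obtain
$$(1-\theta)^N\mu(V_0(G))\le(1-\theta^N)\mu(V_\theta(G)).\qquad\square$$

Dividing a union into cells is a familiar device for unions of balls or of translates of a convex set [5, 15]. The disjointness of the contracted cells is an instance of the monotonicity argument behind McCann's interpolation [14]. It will be essential for us that $c_N(\theta)\to1$ as $\theta\downarrow0$.

Call $u\in S$ *regular* if the normal cone to $K$ is the single ray $\mathbb R_+u$ at every $\gamma\in K$ with $\langle\gamma,u\rangle=\sigma(u)$. If $K$ has nonempty interior and $C^1$ boundary, every direction is regular.

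**Proposition 2.2.** *The regular directions form a Borel set. If $Z$ is a compact set of regular directions and $r>0$, there is $\eta>0$ such that every cap $V_0(g)$ with $d(g)<\eta$ that meets $Z$ lies within distance $r$ of $Z$.*

*Proof.* Let $F_k$ be the set of $u\in S$ for which there are $\gamma\in K$ and $w\in S$ such that $\|u-w\|\ge1/k$ and both $u$ and $w$ are normal to $K$ at $\gamma$. Each $F_k$ is compact, and their union is the set of nonregular directions.

If the second assertion failed, there would be $g_n$ with $d(g_n)\to0$ and $u_n,w_n\in V_0(g_n)$ with $u_n\in Z$ and $\|u_n-w_n\|\ge r$. A cluster point of $(g_n,u_n,w_n)$ would give a nonregular direction in $Z$. $\square$

## 3. On first-order developments along rays

With a direction $u\in S$ we associate the open half-space
$$H_u=\{g:\langle g,u\rangle>\sigma(u)\}.$$
It is disjoint from $K$, and $g\in H_u$ means that $u\in V_0(g)$. We will relate upper bounds for $R$ on the ray $\mathbb R_+u$ to lower bounds for $\varphi^*$ on $H_u$.

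### 3.1. On the two remainders

**Lemma 3.1.**

(i) *For all $h$ and $g$, $R(h)+\varphi^*(g)\ge m_g(h)$. If $g\in\partial\varphi(h)$, then*
$$R(h)+\varphi^*(g)=m_g(h)\le\|h\|\,d(g).\tag{4}$$

(ii) *For $u\in S$ and $t>0$, $\partial\varphi(tu)\subset K\cup H_u$.*

(iii) *For every $\eta>0$ there is $\varepsilon>0$ such that $\varphi^*(g)\ge\varepsilon d(g)$ whenever $d(g)\ge\eta$.*

*Proof.* Part (i) is Fenchel's inequality and its equality case, combined with (3). If $g\in\partial\varphi(tu)\setminus K$, then $tm_g(u)\ge\varphi^*(g)>0$ by (4), which proves (ii).

For (iii), use $R(h)=o(\|h\|)$ to choose $\varepsilon$ with $R(2\varepsilon\nu)\le\varepsilon\eta$ for all $\nu\in S$. Applying (i) at $h=2\varepsilon\nu_g$ gives $\varphi^*(g)\ge2\varepsilon d(g)-\varepsilon\eta\ge\varepsilon d(g)$. $\square$

### 3.2. Bounding the set of exceptional directions

The next theorem makes no growth assumption on $\varphi$. It compares the directions where a primal bound fails with those where the corresponding dual bound fails.

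**Theorem 3.2.** *Let $\varepsilon>0$ and $0<\theta<1$, and let $\omega:(0,\varepsilon]\to[0,\infty)$ be any function. The sets*
$$X=\{u\in S:R(tu)>\omega(t)\text{ for some }t\in(0,\varepsilon]\},$$
$$Y_\theta=\{u\in S:\varphi^*(g)<\theta t\,d(g)-\omega(t)\text{ for some }g\in H_u,\ t\in(0,\varepsilon]\}$$
*are open in $S$, and*
$$\mu(Y_\theta)\le c_N(\theta)\,\mu(X).\tag{5}$$
*For $N\ge2$, the factor in (5) cannot be replaced by a number smaller than $(1-\theta)^{1-N}$. It is thus optimal to within a factor $N$.*

*Proof.* The set $X$ is open because $R$ is continuous. Put
$$G=\{g\notin K:\varphi^*(g)<\theta t\,d(g)-\omega(t)\text{ for some }t\in(0,\varepsilon]\}.\tag{6}$$
Take $g\in G$, a corresponding $t$, and $w\in V_\theta(g)$. By Lemma 3.1(i),
$$R(tw)\ge t\,m_g(w)-\varphi^*(g)>\theta t\,d(g)-\varphi^*(g)>\omega(t).$$
We therefore have
$$Y_\theta=V_0(G),\qquad V_\theta(G)\subset X,\tag{7}$$
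and Proposition 2.1 gives (5).

For the last assertion, write $x=(x',x_N)$ and take $\varphi(x)=\max\{L\|x'\|,x_N-1\}$ with $L>0$. Then $K=\{(g',0):\|g'\|\le L\}$. The point $g=(0,\dots,0,1)$ satisfies $d(g)=1$ and $\varphi^*(g)\le1$, and $R(tu)=(t\,m_g(u)-1)_+$. With $\omega=0$ and $\varepsilon>1/\theta$, we get $X=V_{1/\varepsilon}(g)$ and $Y_\theta\supset V_0(g)$.

Here $V_b(g)$ is a spherical cap whose angular radius $\alpha$ solves $\cos\alpha-L\sin\alpha=b$, so that $L\alpha\to1-b$ as $L\to\infty$. Consequently $\mu(V_0(g))/\mu(X)\to(1-1/\varepsilon)^{1-N}$. Let $\varepsilon\downarrow1/\theta$, and note that $c_N(\theta)=(1+\theta+\dots+\theta^{N-1})(1-\theta)^{1-N}$. $\square$

**Corollary 3.3.** *Let $C,\varepsilon>0$, and let $X$ be the set of $u\in S$ such that $R(tu)>Ct^2/2$ for some $t\in(0,\varepsilon]$. For each $\theta\in(0,1)$ there is an open set $Y\subset S$, with $\mu(Y)\le c_N(\theta)\mu(X)$, such that every $u\in S\setminus Y$ satisfies*
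$$\varphi^*(g)\ge\frac{\theta^2}{2C}\,d(g)^2\quad\text{for }g\in H_u\text{ with }d(g)\le C\varepsilon,\tag{8}$$
$$E(tu)\le\frac{2C}{\theta^2}\,t\quad\text{for }0<t\le\frac{\theta\varepsilon}2.\tag{9}$$

*Proof.* Take $\omega(t)=Ct^2/2$ and $Y=Y_\theta$. If $u\notin Y$, then $\varphi^*(g)\ge\theta s\,d(g)-Cs^2/2$ for $g\in H_u$ and $0<s\le\varepsilon$. The choice $s=\theta d(g)/C$ gives (8).

If $g\in\partial\varphi(tu)\setminus K$, then $g\in H_u$ and $\varphi^*(g)\le t\,d(g)$ by Lemma 3.1. The choice $s=2t/\theta$ gives $t\,d(g)\le2Ct^2/\theta^2$, which is (9). $\square$

When (1) holds on $B(0,\varepsilon)$, the set $X$ is empty. Then $Y$ is open and null, hence empty. Letting $\theta\uparrow1$, we recover the lower bound on $\varphi^*$ in [11, Corollary 3.3], and also (2) with $D=2C$ for $\|h\|<\varepsilon/2$. Conversely, (2) implies (1) by (4).

### 3.3. The equivalence in almost every direction

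Fix a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$, and write $\omega_C(t)=C\omega(Ct)$. For $u\in S$ and $C>0$, we consider four statements. Each asserts that its inequality holds for some $\varepsilon>0$, which may depend on $u$ and $C$.

(a) $R(tu)\le\omega_C(t)$ for $0<t\le\varepsilon$.

(b) $\varphi^*(g)\ge t\,d(g)-\omega_C(t)$ for $0<t\le\varepsilon$ and $g\in H_u$.

(c) $\|h\|\,d(g)\le\omega_C(\|h\|)$ for $0<\|h\|\le\varepsilon$ and $g\in\partial\varphi(h)\cap H_u$.

(d) $tE(tu)\le\omega_C(t)$ for $0<t\le\varepsilon$.

Statement (a) involves only the values of $\varphi$ on one ray, whereas $h$ ranges over a whole punctured ball in (c).

**Theorem 3.4.** *Let $\varphi$ be a finite-valued convex function on $\mathbb R^N$, normalized as in Section 1, and let $\omega$ be as above. Outside a $\mu$-null set depending on $\varphi$ and $\omega$, every $u\in S$ has the following properties.*

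(i) *If one of (a)–(d) holds for some $C>0$, then each of them holds for some $C>0$.*

(ii) *If one of (a)–(d) holds for every $C>0$, then all of them do.*

(iii) *If $u$ is regular, the infimum of the admissible constants $C$ is the same in (a) and in (b).*

*Proof.* We begin with the implications that hold for every $u$. If (b) holds, take $t=2\|h\|$ in it. With (4), this gives $\|h\|d(g)\le\omega_C(2\|h\|)\le\omega_{2C}(\|h\|)$ for small $h\neq0$ and $g\in\partial\varphi(h)\cap H_u$. Thus (b) implies (c) with constant $2C$. With no change of constant, (c) implies (d) by Lemma 3.1(ii), and (d) implies (a) by (4).

Let $A_C$ and $A_C^*$ be the sets of directions satisfying (a) and (b) respectively. They increase with $C$. They are Borel sets, because each of the two conditions defines a closed set when $\varepsilon$ is fixed. Moreover,
$$A_C^*\subset A_C.\tag{10}$$
Indeed, for $g\in\partial\varphi(tu)$, (4) gives $R(tu)\le t\,d(g)-\varphi^*(g)$. The right-hand side is zero if $g\in K$. Otherwise $g\in H_u$, and (b) applies.

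[(i), (ii)] Apply Theorem 3.2 to $\omega_C$ on $(0,\varepsilon]$, and write $X_{C,\varepsilon}$ for its set $X$. Since $\omega_C(t/\theta)\le\omega_{C/\theta}(t)$, every direction outside $Y_\theta$ belongs to $A^*_{C/\theta}$. As $\varepsilon\downarrow0$, the sets $X_{C,\varepsilon}$ decrease to $S\setminus A_C$. Hence
$$\mu(S\setminus A^*_{C/\theta})\le c_N(\theta)\,\mu(S\setminus A_C).\tag{11}$$
Let first $C\to\infty$ and then $\theta\downarrow0$. Since $c_N(\theta)\to1$, we obtain
$$\mu\Big(S\setminus\bigcup_CA_C^*\Big)\le\mu\Big(S\setminus\bigcup_CA_C\Big).$$
In view of (10), the two unions differ by a null set. This proves (i). Letting instead $C\downarrow0$ in (11), and then $\theta\downarrow0$, shows in the same way that $\bigcap_CA_C^*$ and $\bigcap_CA_C$ differ by a null set. This proves (ii).

[(iii)] By (10), the infimum in (a) is at most that in (b). If it is smaller, there are rational numbers $C,\varepsilon>0$ and $\theta\in(0,1)$ such that $u\notin X_{C,\varepsilon}\cup A^*_{C/\theta}$. Fix such a triple. By inner regularity of $\mu$, it suffices to show that every compact set $Z$ of regular directions disjoint from $X_{C,\varepsilon}\cup A^*_{C/\theta}$ is null.

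Given $r>0$, take $\eta$ from Proposition 2.2. Let $G$ be the set (6) for $\omega_C$, and put
$$G'=\{g\in G:d(g)<\eta,\ V_0(g)\cap Z\ne\emptyset\}.$$
Let $u\in Z$. Since $u\notin A^*_{C/\theta}$, there are arbitrarily small $t>0$, with corresponding points $g\in H_u$, such that
$$\varphi^*(g)<t\,d(g)-\omega_{C/\theta}(t)\le t\,d(g)-\omega_C(t/\theta).$$
For $t$ small enough, this gives $g\in G$, and also $d(g)<\eta$ by Lemma 3.1(iii). Thus $Z\subset V_0(G')$.

On the other hand, $V_\theta(G')$ is disjoint from $Z$ by (7), and it lies within distance $r$ of $Z$. Proposition 2.1 yields
$$\mu(Z)\le c_N(\theta)\,\mu\{w\in S:0<\operatorname{dist}(w,Z)\le r\}.$$
The right-hand side tends to zero with $r$. $\square$

To state the quadratic case explicitly, put
$$\kappa(u)=\limsup_{t\downarrow0}\frac{2R(tu)}{t^2},\qquad\kappa^*(u)=\limsup_{g\in H_u,\ d(g)\to0}\frac{d(g)^2}{2\varphi^*(g)}.$$

**Corollary 3.5.** *For almost every $u\in S$, as $t\downarrow0$,*
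$$R(tu)=O(t^2)\iff E(tu)=O(t)\iff\kappa^*(u)<\infty,$$
$$R(tu)=o(t^2)\iff E(tu)=o(t)\iff\kappa^*(u)=0.$$
*Moreover, $\kappa(u)=\kappa^*(u)$ for almost every regular direction $u$.*

*Proof.* Take $\omega(t)=t^2/2$, so that $\omega_C(t)=C^3t^2/2$. If (b) holds, the choice $t=d(g)/C^3$ shows that $\kappa^*(u)\le C^3$.

Conversely, suppose $\kappa^*(u)<C^3$. There is $\eta>0$ such that
$$\varphi^*(g)\ge \frac{d(g)^2}{2C^3}\ge t\,d(g)-\omega_C(t)$$
for all $t>0$ and all $g\in H_u$ with $d(g)<\eta$. Lemma 3.1(iii) covers the remaining $g$ when $t$ is small, so (b) holds. Now apply Theorem 3.4. $\square$

The last identity says that the upper second derivative of $\varphi$ along $u$ is the inverse of the quadratic growth rate of $\varphi^*$ in $H_u$. Regularity cannot be omitted. For $\varphi(h)=\frac12\langle Ah,h\rangle$ with $A$ symmetric positive definite, $\kappa(u)=\langle Au,u\rangle$, whereas $\kappa^*(u)$ is the largest eigenvalue of $A$.

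### 3.4. On the size of the exceptional set

The directions with a quadratic remainder can form any nonempty closed set $Z\subset S$. To see this, take
$$\varphi(h)=\sup\big\{(1+s)\langle w,h\rangle-s^3:\ w\in S,\ 0\le s\le\tfrac12\operatorname{dist}(w,Z)^2\big\}.$$
Then $\|h\|\le\varphi(h)\le\|h\|+\|h\|^{3/2}$, so $K=B(0,1)$. If $u\in Z$, every admissible pair $(w,s)$ has $\langle w,u\rangle\le1-s$, and hence $R(tu)=0$. If $u\notin Z$, the choice $w=u$, $s=\sqrt t/2$ gives $R(tu)\ge\frac38t^{3/2}$ for small $t$. When $Z$ is nowhere dense, (1) fails in every open cone, although $\mu(Z)$ can be close to $1$ if $N\ge2$.

We now show that the null set in Corollary 3.5 need not have lower dimension than $S$.

**Proposition 3.6.** *For every $N\ge2$ there is a finite-valued convex function such that the directions with $R(tu)=O(t^2)$ and $\limsup_{t\downarrow0}E(tu)/t=\infty$ form a set of Hausdorff dimension $N-1$.*

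*Proof.* First let $N=2$ and $K=\operatorname{conv}\{(2a,-a^2):0\le a\le1\}$, so that $\sigma(y,1)=y^2$ for $y\in[0,1]$. For $n\ge2$, put
$$r_n=2^{-n^3},\qquad t_n=2^{-n}r_n^2,\qquad g_{n,a}=(2a,\ r_n^2-a^2),$$
where $a$ runs over the odd multiples of $r_n$ in $[0,1]$. For $y\in[0,1]$ we have $m_{g_{n,a}}(y,1)=r_n^2-(y-a)^2$. Using (3) at $(a,1)$ for the lower bound, we get $r_n^2/\sqrt2\le d(g_{n,a})\le r_n^2$. Define
$$\varphi(h)=\max\Big\{\sigma(h),\ \sup_{n,a}\big(\langle g_{n,a},h\rangle-t_n^2\big)\Big\}.$$
Then $0\le\varphi(h)-\sigma(h)\le\sup_n(r_n^2\|h\|-t_n^2)_+=o(\|h\|)$, so $\varphi(0)=0$ and $\partial\varphi(0)=K$.

Let $Z$ be the set of $y\in[0,1]$ whose binary digits in positions $n^3,\dots,n^3+n-1$ are $0,\dots,0,1$, for every $n\ge2$. Choosing the other digits by independent fair coin tosses gives a probability measure on $Z$. It assigns mass at most $2^{-k+O(k^{2/3})}$ to each dyadic interval of length $2^{-k}$. By the mass distribution principle [3, Chapter 1], $Z$ has dimension $1$.

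For $y\in Z$, the fractional part $\xi$ of $y/(2r_n)$ lies in $[2^{-n},2^{1-n}]$. Hence
$$M_n:=\max_a m_{g_{n,a}}(y,1)=4r_n^2\,\xi(1-\xi)\in[2t_n,8t_n],$$
and
$$R(ty,t)=\sup_n\,(tM_n-t_n^2)_+\le16t^2.$$
At $t=t_n$, the $n$th term is at least $t_n^2$. Since $t_{k+1}\le t_k/8$ for all $k$, the earlier terms vanish and the later ones are at most $t_n^2$. Some $g_{n,a}$ is therefore a subgradient at $t_n(y,1)$, and $E(t_ny,t_n)\ge2^nt_n/\sqrt2$. So the directions of the vectors $(y,1)$, $y\in Z$, have the required properties.

For $N>2$, use the same function of the first two coordinates, and the directions of the vectors in $Z\times\{1\}\times\mathbb R^{N-2}$. $\square$

## 4. A volume estimate

In Section 3, a ray is discarded as soon as the primal bound fails at one of its points. We now count the points themselves. By (4), $R(h)\le\|h\|E(h)$, so the problem is again to bound $E$ in terms of $R$.

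Delalande and Mérigot [7] bound the $L^2$ distance between the gradients of two convex functions by a fractional power of the distance between the functions. Closer to our purpose are the comparisons of integrals and of distribution functions obtained for Kähler potentials by Darvas [6] and Lempert [12]. For convex functions, their methods lead to estimates of the kind below with constants depending on the dimension. Our contribution here is the optimal, dimension-free form.

We replace the contractions of Section 2 by a flow. Run backwards, it is the continuous form of the preconditioned gradient method of [13], where $\Psi(\nabla f)$ also serves as a monotone quantity.

**Lemma 4.1.** *Let $f$ and $\Psi$ be $C^\infty$ convex functions on $\mathbb R^N$. Suppose that $\rho:=f-\sigma\ge0$, and that $\Psi$ is nonnegative, $1$-Lipschitz and zero on $K$. Put $a=\Psi(\nabla f)$, and let $(\Phi_t)_{t\in\mathbb R}$ be the flow of $v=\nabla\Psi(\nabla f)$. Then $a$ is nondecreasing along orbits, and for $t\ge0$,*
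$$\|\Phi_th-h\|\le t,\qquad\det D\Phi_t\ge1,\qquad\rho(\Phi_th)\ge\rho(h)+\int_0^ta(\Phi_sh)\,ds.\tag{12}$$
*In particular,*
$$\int_0^\infty a(\Phi_{-s}x)\,ds\le\rho(x)\quad\text{for all }x.\tag{13}$$

*Proof.* The field $v$ is smooth and $\|v\|\le1$. Its flow is therefore global, consists of diffeomorphisms, and satisfies the first inequality. The matrix $Dv=\nabla^2\Psi(\nabla f)\,\nabla^2f$ is a product of two positive semidefinite matrices, so its trace is nonnegative. Liouville's formula gives the second inequality. The derivative of $a$ along an orbit is $\langle\nabla^2f\,v,v\rangle\ge0$.

For $\gamma\in K$, convexity gives $\langle\nabla\Psi(g),g-\gamma\rangle\ge\Psi(g)$. Hence $\langle\nabla f,v\rangle-\sigma(v)\ge a$. Integrate this along an orbit, using $\sigma(\Phi_th)-\sigma(h)\le\int_0^t\sigma(v(\Phi_sh))\,ds$, to obtain the third inequality. Applying it to $h=\Phi_{-t}x$ and letting $t\to\infty$ gives (13). $\square$

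The constant $e$ comes from the following fact about functions of one variable.

**Lemma 4.2.** *Let $\ell>0$, and let $\alpha:[\ell,\infty)\to[0,\infty)$ be continuous and nonincreasing, with $\int_\ell^\infty\alpha\le1$. Then the set $U=\{s>\ell:s\alpha(s)>1\}$ has measure at most $(e-1)\ell$.*

*Proof.* Put $c(s)=1-\int_\ell^s\alpha\in[0,1]$ and $J(s)=s(e^{c(s)}-1)\ge0$. On the open set $U$,
$$J'(s)=e^{c(s)}(1-s\alpha(s))-1\le-1.$$
Suppose $\ell\le x<y$ with $y\in U$, and put $\lambda=x/y$. Then $c(x)-c(y)\ge(y-x)\alpha(y)\ge1-\lambda$. Since $c(x)\le1$, this implies $c(y)\le\lambda c(x)$. Convexity of the exponential now gives $J(y)\le J(x)$.

For finitely many disjoint intervals $[x_i,y_i]\subset U$, listed in increasing order, it follows that
$$\sum_i(y_i-x_i)\le\sum_i\big(J(x_i)-J(y_i)\big)\le J(\ell)=(e-1)\ell.\qquad\square$$

**Theorem 4.3.** *Let $\varphi$ be a finite-valued convex function on $\mathbb R^N$, normalized as in Section 1. Let $\Omega$ be a bounded open set, and put $\delta(h)=\operatorname{dist}(h,\partial\Omega)$. Then, for every $\tau>0$,*
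$$\big|\{h\in\Omega:\delta(h)E(h)>\tau\}\big|\le e\,\big|\{h\in\Omega:R(h)>\tau\}\big|.\tag{14}$$
*For every convex $F:[0,\infty)\to[0,\infty)$ with $F(0)=0$,*
$$\int_\Omega F(\delta E)\le\int_\Omega F(R).\tag{15}$$
*In every dimension, the constant $e$ in (14) is optimal, and so is the constant $1$ in (15) for each $F(t)=t^p$, $p\ge1$. This is already the case when $\Omega$ is the open unit ball.*

*Proof.* We first prove both inequalities with $(a,\rho)$ from Lemma 4.1 in place of $(E,R)$.

[Inequality (15)] Let $F'$ be the right derivative of $F$. For fixed $x$, the function $\alpha(s)=a(\Phi_{-s}x)$ is nonincreasing. By (13),
$$F(\rho(x))\ge\int_0^\infty\alpha(s)\,F'\Big(\int_0^s\alpha\Big)ds\ge\int_0^\infty\alpha(s)\,F'(s\alpha(s))\,ds.$$
Integrate over $x\in\Omega$ and, for each $s$, substitute $x=\Phi_sh$. The Jacobian is at least $1$, and $\Phi_sh\in\Omega$ when $h\in\Omega$ and $s<\delta(h)$. Hence
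$$\int_\Omega F(\rho)\ge\int_\Omega\int_0^{\delta(h)}a(h)F'(sa(h))\,ds\,dh=\int_\Omega F(\delta a).$$

[Inequality (14)] Put
$$Q=\{x\in\Omega:\rho(x)>\tau\},\qquad A=\{h\in\Omega\setminus Q:\delta(h)a(h)>\tau\}.$$
It suffices to prove $|A|\le(e-1)|Q|$. For $x\in Q$, let $\ell(x)\in(0,\infty]$ be the length of the component of $\{t:\Phi_tx\in Q\}$ that contains $0$. Since $Q$ is open, $\ell$ is lower semicontinuous.

For $h\in A$, let $t_2(h)\ge\delta(h)$ be the first positive time at which the orbit of $h$ leaves $\Omega$. It is finite, because $\rho(\Phi_th)\ge ta(h)$ and $\rho$ is bounded on $\Omega$. Let $t_1(h)\ge0$ be the last time at which $\rho(\Phi_th)\le\tau$. Then $t_1(h)\le\tau/a(h)<t_2(h)$. For $t_1(h)<t<t_2(h)$, we have $\Phi_th\in Q$ and $\ell(\Phi_th)=t_2(h)-t_1(h)$.

The set $W=\{(h,t):h\in A,\ t_1(h)<t<t_2(h)\}$ is relatively open in $A\times(0,\infty)$, hence Borel. With $W_x=\{t:(\Phi_{-t}x,t)\in W\}$, the substitution $x=\Phi_th$ gives
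$$|A|=\iint_W\frac{dh\,dt}{\ell(\Phi_th)}\le\int_Q\frac{|W_x|}{\ell(x)}\,dx.\tag{16}$$

Fix $x\in Q$ with $W_x\ne\emptyset$. Then $\ell=\ell(x)$ is finite, and so is the first exit time $b>0$ of $x$ from $\Omega$. For $t\in W_x$, the point $h=\Phi_{-t}x$ has $t_2(h)=t+b$ and $t_1(h)=t+b-\ell$. In particular, $\rho(\Phi_{b-\ell}x)\le\tau$. By (13), the function $\alpha(s)=a(\Phi_{b-s}x)/\tau$ satisfies the assumptions of Lemma 4.2. Moreover, for each $t\in W_x$, the number $s=t+b$ satisfies
$$s\ge\ell,\qquad s\alpha(s)\ge\delta(h)a(h)/\tau>1.$$
Thus $|W_x|\le(e-1)\ell(x)$, and (16) gives the desired bound.

[Approximation] Let $\chi_n$ be a smooth even probability density supported in $B(0,1/n)$. Set $f_n=\varphi*\chi_n$ and $\Psi_n=(d-1/n)_+*\chi_n$. Jensen's inequality gives $f_n\ge\varphi\ge\sigma$, so the assumptions of Lemma 4.1 hold. We have $\rho_n\to R$ uniformly on $\Omega$ and $\Psi_n\to d$ uniformly. Also $\nabla f_n\to\nabla\varphi$ almost everywhere, so $a_n\to E$ almost everywhere.

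Fatou's lemma now gives (15). For $\tau'>\tau$, with all sets taken in $\Omega$, it also gives
$$|\{\delta E>\tau'\}|\le e\,\liminf_n|\{\rho_n>\tau'\}|\le e\,|\{R>\tau\}|.$$
Letting $\tau'\downarrow\tau$ proves (14).

[Optimality] Let $\Omega$ be the open unit ball and $\varphi(x',s)=\max\{L\|x'\|,w(s)\}$, where $w$ is convex, zero on $(-\infty,\frac12]$ and positive beyond. (For $N=1$, omit $x'$.) In the variable $y=Lx'$, we have $R=(w(s)-\|y\|)_+$. Almost everywhere, $E=w'(s)$ where $R>0$, and $E=0$ elsewhere. As $L\to\infty$, $\delta$ increases to $1-s$ for $0<s<1$. We compute measures in the variables $(y,s)$, which does not affect their ratios.

For (15), take $w(s)=(s-\frac12)_+$. The two sides tend to the integrals of $(1-s)^p$ and of $(s-\frac12-\|y\|)^p$ over the region $\frac12+\|y\|<s<1$. These are positive, and they are equal by reflection in $s$ for each fixed $y$.

For (14), put $w_1(s)=-\log(2(1-s))$. Fix $\beta\in(\frac12,1)$, take $w=w_1$ on $[\frac12,\beta]$, and continue $w$ along its tangent line after $\beta$. Then $w\le w_1$ on $[\frac12,1)$, and $(1-s)w'(s)=1$ on $(\frac12,\beta)$. Let $0<\tau<1$, and let $v_0$ be the volume of the unit ball of $\mathbb R^{N-1}$, with $v_0=1$ if $N=1$. Using the substitution $z=w_1(s)$, $ds=\frac12e^{-z}dz$, we find
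$$\liminf_{L\to\infty}|\{\delta E>\tau\}|\ge v_0\int_{1/2}^\beta w_1^{N-1}ds\ \longrightarrow\ \tfrac12v_0(N-1)!\quad(\beta\uparrow1),$$
$$|\{R>\tau\}|\le v_0\int_{\{w_1>\tau\}}(w_1-\tau)^{N-1}ds=\tfrac12e^{-\tau}v_0(N-1)!.$$
Any admissible constant in (14) is therefore at least $e^\tau$, for every $\tau<1$. $\square$

To interpret the theorem, take for $\Omega$ the open ball of radius $2r$ about the origin. Together with (4), inequality (15) gives, for $1\le p<\infty$,
$$\|R\|_{L^p(B(0,r))}\le r\,\|E\|_{L^p(B(0,r))}\le\|R\|_{L^p(B(0,2r))}.$$
Hence the $L^p$ mean of $R$ over $B(0,r)$ is $O(r^2)$ if and only if that of $E$ is $O(r)$. The equivalence of (1) and (2) thus holds in each of these means, as well as along almost every ray.
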